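# The Bayes factor computed by noisy reversible jump Markov chain Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

Noisy reversible jump MCMC compares Gibbs random fields by replacing a ratio of normalising constants with an average over auxiliary simulations. It is exact with one simulation and becomes exact again as their number tends to infinity. The value that it computes between these extremes is identified, for two nested models of a large field whose Bayes factor tends to a constant $B$. With independent proposals, the estimate always has its limit between $B$ and $B^2$. The error grows with the number of simulations until the Bayes factor is squared, and then disappears in an explicit window centred at the maximised likelihood ratio. With random walk proposals and correlated statistics, any polynomial number of simulations of lower degree than this threshold makes the sampler favour the smaller model by a power of the size of the field, whatever the value of $B$. The results cover both the importance sampling estimator and the telescopic product estimator.

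## 1. Introduction

Reversible jump MCMC (RJMCMC; Green, 1995) estimates a Bayes factor by counting the visits of a Markov chain to the competing models. For Gibbs random fields, its acceptance ratio contains a ratio of intractable normalising constants. The exchange algorithm (Murray et al., 2006; Caimo and Friel, 2013) estimates this ratio from one simulated data set and is exact. Bouranis, Friel and Maire (2018) average over $N$ simulated data sets, or multiply such averages along a path. Their *noisy RJMCMC* algorithm mixes better but is biased.

One of their experiments is puzzling. For Lazega's network, the independence sampler reports Bayes factors of 13.46, 46.31 and 13.72 for $N=1$, $5$ and $100$. This paper asks what number the algorithm is computing when $N$ is neither one nor effectively infinite.

Existing theory bounds the error. Alquier et al. (2016) and Bouranis et al. (2018) obtain bounds of order $N^{-1/2}$ for fixed data. Medina-Aguayo et al. (2016) and Rudolf and Schweizer (2018) relax the ergodicity assumptions for noisy chains. Nicholls et al. (2012) obtain order $N^{-1}$ for asymptotically normal estimators, by coupling with the penalty method of Ceperley and Dewing (1999). For the related problem of estimated losses, Lu et al. (2026) give sufficient simulation budgets as the data grow. Andrieu et al. (2018) restore exactness by changing the algorithm. To our knowledge, no earlier result identifies the limit of the noisy Bayes factor when its error does not vanish.

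We find this limit for both samplers of Bouranis et al. (2018). Suppose that the field has size $n$, that the larger model has $k$ additional parameters, and that $N=n^{\lambda k/2}$. For independent proposals and $0\le\lambda<1$, the estimate converges to
$$B^{1+\kappa},\qquad\text{where}\quad \frac{16\kappa}{(5-\kappa^2)^2}=\lambda .$$
The exponent increases from 1 to 2 with $\lambda$. For $\lambda>1$ the limit is $B$, and we determine the whole transition at $\lambda=1$. For random walk proposals, correlated statistics and $0<\lambda<1$, the estimate tends to zero at a polynomial rate, which we also determine.

The location of the threshold agrees with the sample size required for importance sampling (Chatterjee and Diaconis, 2018). The averages involved are partition functions of the random energy model (Derrida, 1981), whose typical behaviour is well understood (Bovier et al., 2002; Ben Arous et al., 2005). Below the threshold, however, the Bayes factor is set by rare accepted jumps of a non-reversible chain, and typical behaviour does not determine it.

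Section 2 describes the algorithms, and Section 3 analyses their acceptance probabilities. Section 4 states the limit theorems, which are discussed in Section 5. Proofs are in the Appendix.

## 2. Preliminaries

### 2.1. Bayesian model comparison

Consider Gibbs random fields on finite sets,
$$f_n(y\mid\theta)=\exp\{\theta^\top s_n(y)\}/z_n(\theta),$$
where $n$ is, for example, the number of sites or dyads. Model $\mathcal M_2$ has $\theta\in\mathbb R^{d+k}$, and model $\mathcal M_1$ has $\theta\in\mathbb R^d\times\{0\}$. The dimensions $d$ and $k\ge1$ are fixed, and the models have equal prior probabilities.

Let $B_n$ be the Bayes factor of $\mathcal M_2$ against $\mathcal M_1$. Let $\hat\theta_m$ be the maximum likelihood estimate in $\mathcal M_m$, and let $H_m$ be the information matrix of that model at $\hat\theta_m$. The deviance is
$$D^2=2\log\{f_n(y\mid\hat\theta_2)/f_n(y\mid\hat\theta_1)\}.$$

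### 2.2. Noisy reversible jump MCMC

A state $x$ consists of a model and a parameter. Write $\rho(x,x')$ for the exact acceptance ratio of a move from $\theta$ to $\theta'$. Put $\theta^{(j)}=\theta+(j/\ell)(\theta'-\theta)$. The noisy algorithm replaces the factor $z_n(\theta)/z_n(\theta')$ of $\rho$ by
$$\prod_{j=1}^{\ell}\frac1S\sum_{i=1}^S\exp\{(\theta^{(j-1)}-\theta^{(j)})^\top s_n(y_{ji})\},\qquad y_{ji}\sim f_n(\cdot\mid\theta^{(j)}),\tag{1}$$
with independent draws. This is the telescopic product estimator (TPE) with $L=\ell+1$ path points. For $\ell=1$ it is the importance sampling estimator (ISE) with $N=S$.

We write $\alpha(x,x')$ for the acceptance probability averaged over the draws. If a run of length $G$ spends $F_m$ iterations in $\mathcal M_m$, it reports $\hat B_n=F_2/F_1$.

### 2.3. Proposal densities

Each iteration proposes either model with probability $1/2$. Let $g_m=\mathcal N(\hat\theta_m,H_m^{-1})$.

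* **Independent proposals (Auto-RJ).** The parameter is drawn from $g_m$, where $m$ is the proposed model. Here $g_m$ takes the place of the Gaussian fitted in a pilot run.
* **Random walk proposals (RW-RJ).** Within $\mathcal M_m$, the increment is centred Gaussian with covariance a fixed positive multiple of $H_m^{-1}$. Jumps keep the $d$ common coordinates. A jump to $\mathcal M_2$ draws the other coordinates from their conditional law under $g_2$, and a jump to $\mathcal M_1$ sets them to zero.

## 3. Acceptance probabilities for large fields

We let $n\to\infty$ with $\ell$ fixed and $S=S_n$ arbitrary. The letters $c,C$ denote positive constants.

* **(A1)** On a fixed complex neighbourhood of a point $\theta_0\in\mathbb R^d\times\{0\}$, $\log z_n$ is analytic and $|\log z_n-\log z_n(\theta_0)|\le Cn$. Also $\nabla^2\log z_n(\theta_0)\succeq cnI$.
* **(A2)** The priors are fixed and proper, with densities that are positive and Lipschitz near $\theta_0$.
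* **(A3)** The data form a fixed sequence with $\hat\theta_2\to\theta_0$ and $B_n\to B\in(0,\infty)$.
* **(A4)** The run starts at $\hat\theta_1$ in $\mathcal M_1$, and $n^{k/2+c}\le G\le n^C$.

Given non-degenerate information, (A1) holds for dyad-independent graph models with bounded covariates, for finite-range lattice fields at high temperature, and for independent replicates of a finite field. Assumption (A3) selects data for which the evidence is not overwhelming, so that its numerical value matters.

We use the coordinates $x=\{\nabla^2\log z_n(\hat\theta_1)\}^{1/2}(\theta-\hat\theta_1)$, keeping the model label implicit. Let $V$ and $U$ be the images of $\mathbb R^d\times\{0\}$ and $\{0\}\times\mathbb R^k$. Let $\mu$ be the unit vector along the gradient of the log-likelihood at $x=0$, so that $\mu\perp V$. Put
$$V_1=V,\qquad V_2=\mathbb R^{d+k},\qquad \mu_1=0,\qquad \mu_2=\mu .$$
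For a state of $\mathcal M_m$, write $\|x\|=|x-D\mu_m|$, where $|\cdot|$ is the Euclidean norm. For a constant $R$, the *window* $\mathcal X$ is the disjoint union of the sets $\mathcal X_m=\{x\in V_m:\|x\|\le RD\}$.

The Gaussian counterpart of (1), for a move of length $r$, is as follows. With $\sigma=r/\ell$ and independent standard normal variables $Z_i$, let
$$Y=\frac1S\sum_{i=1}^Se^{\sigma Z_i-\sigma^2/2},\qquad A(\rho,r)=\mathbb E\min\{1,\rho Y_1\cdots Y_\ell\},$$
where the $Y_j$ are independent copies of $Y$. Define
$$r_0=\ell\sqrt{2\log S},\qquad \beta=\frac{r^2-r_0^2}{2\ell r},$$
and let $\Phi$ be the standard normal distribution function.

**Lemma 1.**

(i) $\{\Phi(-\beta)/6\}^\ell\le A(1,r)\le\exp(-\ell\beta_+^2/2)$.

(ii) *As $\beta\to\infty$, uniformly in $S$ and locally uniformly in $\rho>0$,*
$$A(\rho,r)/A(1,r)=\rho^{(1+r_0^2/r^2)/2}+o(1).$$

(iii) *As $S\to\infty$, uniformly in $r$ and locally uniformly in $\rho$,*
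$$A(\rho,r)=\min\{1,\rho\,\Phi((r_0-r)/\ell)^\ell\}+o(1).$$

(iv) *If $D\to\infty$ and $r_0^2/D^2\to\lambda\in(0,\infty)$, then $-D^{-2}\log A(e^{vD^2},tD)$ converges uniformly on compact sets to*
$$J(v,t)=\begin{cases}-v+\dfrac{(t^2-\lambda+2\ell v)_+^2}{8\ell t^2},&2\ell v\le(t-\sqrt\lambda)_+^2,\\[1ex]0,&\text{otherwise,}\end{cases}$$
*with $0/0=0$. For $v=0$ this also holds when $\lambda=0$, and when $\lambda=\infty$ with limit zero.*

Part (ii) explains the bias. Detailed balance would require $A(\rho,r)/A(1/\rho,r)=\rho$, whereas for long moves this quotient is close to $\rho^{1+r_0^2/r^2}$. Part (iii) is a uniform version of the known critical law of large numbers for the random energy model.

**Lemma 2.** *Under (A1)–(A3), $D^2=k\log n+O(1)$. Fix $R$, put $\delta=n^{-1/3}$, and let $\varphi_m$ be the standard normal density on $V_m$ centred at $D\mu_m$. On $\mathcal X_m$, the proposal $g_m$ has density $(1+O(\delta))\varphi_m$. The joint posterior has density $(1+O(\delta))\pi_m\varphi_m$ there, for constants with $\pi_2/\pi_1\to B$. For both samplers, uniformly in $S$ and in moves within $\mathcal X$,*
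$$\alpha(x,x')=(1+O(\delta))\,A(\rho(x,x'),|x-x'|).\tag{2}$$

## 4. Limits of the estimated Bayes factor

### 4.1. Independent proposals

**Theorem 3.** *Assume (A1)–(A4), and suppose that $r_0^2/D^2\to\lambda\in[0,\infty]$ and $r_0-D\to w\in[-\infty,\infty]$. For Auto-RJ, $\hat B_n$ converges in probability, with the following limit.*

(i) *If $w=-\infty$, so that $\lambda\le1$, the limit is $B^{1+\kappa}$, where $\kappa\in[0,1]$ is the unique solution of*
$$\kappa\left(\frac{4\ell}{4\ell+1-\kappa^2}\right)^2=\lambda.\tag{3}$$

(ii) *If $w$ is finite, the limit is*
$$\frac{\mathbb E[a_+/(1+a_-)]}{\mathbb E[a_-/(1+a_-)]},\qquad a_\pm=a_\pm(Z)=\min\left\{1,B^{\pm1}\Phi\!\left(\frac{w-Z}{\ell}\right)^{\ell}\right\},\quad Z\sim\mathcal N(0,1).$$

(iii) *If $w=+\infty$, the limit is $B$.*

Every sequence $S_n$ has a subsequence covered by the theorem. When $B\ne1$, the limit is correct exactly when $\lambda=0$ or $w=+\infty$. Thus a fixed number of draws is asymptotically harmless, and the worst choice lies just below the threshold
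$$S=e^{D^2/(2\ell^2)}\asymp n^{k/(2\ell^2)} .$$
For the ISE this threshold is the maximised likelihood ratio. The TPE reduces it to the $\ell^2$-th root of that ratio, but has the same worst case $B^2$.

Adjusting prior odds to balance the visits is a familiar way to improve mixing (Carlin and Chib, 1995). Here it also removes the bias, without knowledge of $\kappa$.

**Corollary 4.** *Assume (A1)–(A4), and use Auto-RJ with any sequence $S_n$.*

(i) *Up to an error $o_P(1)$, $\hat B_n$ lies between $B$ and $B^2$. Both ends are attained by suitable sequences $S_n$.*

(ii) *Put $O_0=1$. Given $O_j$, make a new run with prior odds $O_j$ for $\mathcal M_2$, and set $O_{j+1}=O_j(F_2/F_1)^{-2/3}$. For each fixed $j$,*
$$|\log(1/O_j)-\log B|\le3^{-j}|\log B|+o_P(1).$$

### 4.2. Random walk proposals

For RW-RJ, the exact ratio of a jump varies with the common coordinates. We assume that the two models estimate these coordinates differently.

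* **(A5)** $\liminf\operatorname{dist}(\mu,U)>0$.

When $k=1$, this holds if the correlation between the added statistic and some common statistic stays away from zero.

Let $P$ denote orthogonal projection. For $\xi\in V$ put
$$a=|\xi|,\qquad b=|P_{U^\perp}(\mu-\xi)|,\qquad h=|P_U(\mu-\xi)|,\qquad v=\frac{a^2-b^2}2=\frac{h^2-1}2 .$$
Define $\bar J(v,h)=\min_{0\le t\le h}\{(h-t)^2/2+J(v,t)\}$ and
$$E_1=\min_{\xi\in V}\{a^2/2+\bar J(v,h)\},\qquad E_2=\min_{\xi\in V}\{b^2/2+\bar J(-v,h)\}.\tag{4}$$
These numbers depend on $n$ only through the relative position of $V$, $U$ and $\mu$.

**Theorem 5.** *Assume (A1)–(A5), and suppose that $r_0^2/D^2\to\lambda\in(0,1)$. For RW-RJ,*
$$\hat B_n=n^{-k(E_1-E_2)+o_P(1)}\qquad\text{and}\qquad\liminf\,(E_1-E_2)>0 .$$
*In particular, $\hat B_n\to0$ in probability, however large $B$ is.*

## 5. Discussion

The two samplers fail in different ways. Auto-RJ overstates the evidence but preserves its direction, so the true Bayes factor lies asymptotically between $\hat B_n$ and its square root. RW-RJ can select the wrong model. In both cases the error comes from averaging, since the ISE with $N=1$ is exact.

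The Auto-RJ results of Bouranis et al. (2018) for the ISE have the direction given by Theorem 3. Taking $N=1$ as the reference, the exponents $\log\hat B/\log B$ at $N=5$ and $100$ are 1.06 and 1.06 for the karate club, and 1.48 and 1.01 for Lazega's network. For RW-RJ with $N=5$, the estimate moves towards the smaller model for Lazega's network and away from it for the karate club. These experiments do not test the theorems: the networks are small, the draws are correlated, and one comparison has three models.

Our results are asymptotic, and $D^2$ grows only logarithmically in $n$. They assume exact independent draws and two nested models. Assumption (A1) excludes phase transitions, and we have not verified it for graph models with transitivity terms.

## Appendix. Proofs

### Proof of Lemma 1

Put $\tau=\sqrt{2\log S}$, so that $\beta=(\sigma^2-\tau^2)/(2\sigma)$. We first show that, for $v\le v_0:=(\sigma-\tau)_+^2/2$,
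$$\left\{\tfrac13\,p(v)\,e^v\,\Phi(-\beta-v/\sigma)\right\}^\ell\le A(e^{\ell v},r)\le\exp\left\{\ell v-\tfrac\ell2(\beta+v/\sigma)_+^2\right\},\tag{5}$$
where $p(v)=\mathbb P(Y\le2e^{-v})$.

For $q\in[0,1]$, subadditivity of $y\mapsto y^q$ gives
$$\mathbb EY^q\le\exp\{(1-q)\tau^2/2-q(1-q)\sigma^2/2\}.\tag{6}$$
The upper bound in (5) follows from $\min(1,y)\le y^q$ with $q=1-(\beta+v/\sigma)_+/\sigma$. This exponent lies in $[0,1]$ because $v\le v_0$.

Size-biasing $Y$ tilts one summand and gives $Y^*=e^\zeta+Y'$. Here $\zeta\sim\mathcal N(\sigma\beta,\sigma^2)$, and $Y'$ is independent of $\zeta$ and stochastically smaller than $Y$. Hence
$$\mathbb E\min(1,e^vY)=\mathbb E\min(1/Y^*,e^v)\ge\tfrac13e^v\,\mathbb P(\zeta\le-v)\,p(v).$$
The inequality $\min(1,\prod y_j)\ge\prod\min(1,y_j)$ completes the proof of (5).

*Parts (i) and (iv).* Markov's inequality gives $p(v)\ge1/2$ for $v\le0$. This proves (i), and hence the case $v=0$ of (iv). For $0<v\le v_0$, Markov's inequality and (6) with $q=\tau/\sigma$ give $p(v)\ge1-2^{-\tau/\sigma}$. In (iv) this is bounded below, so the logarithms of the two sides of (5) differ by $O(\log D)$. For $v>v_0$, use $A\le1$ and monotonicity in $\rho$, noting that the upper bound in (5) equals one at $v_0$. Rescaling gives $J$.

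*Part (ii).* Let $\mathcal E$ be an independent standard exponential variable. Size-biasing every factor gives
$$A(e^{\ell v},r)=e^{\ell v}\,\mathbb P\Big(\sum_j\log Y_j^*-\mathcal E+\ell v\le0\Big).$$
Each $\log Y_j^*$ is convex in the underlying normal variables. Marginals of log-concave functions are log-concave (Prékopa, 1973), so
$$f(v)=\log A(e^{\ell v},r)-\ell(1-\beta/\sigma)v+\ell\beta^2/2$$
is concave.

For large $\beta$ we have $\beta\le\beta^2/2\le v_0$ and $\beta\le\sigma/2$. On $|v|\le\beta$, part (i) for a single factor gives
$$1-p(v)\le e^\beta\,\mathbb E\min(1,Y)\le e^{\beta-\beta^2/2}.$$
Thus (5) shows that $f=O(\log\beta)$ on $[-\beta,\beta]$. By concavity, its slopes on $[-\beta/2,\beta/2]$ are $O(\beta^{-1}\log\beta)$. Since $1-\beta/\sigma=(1+r_0^2/r^2)/2$, part (ii) follows.

*Part (iii).* Delete the summands with $Z_i>\tau$. This changes $Y$ with probability at most $S\Phi(-\tau)\le1/\tau$. The truncated variable has mean $\Phi(\tau-\sigma)$ and variance at most $S^{-1}e^{\sigma^2}\Phi(\tau-2\sigma)$. The variance bound is at most $e^{-\tau^2/18}$ if $\sigma\le2\tau/3$. Otherwise it is at most $e^{-(\sigma-\tau)^2}/(2\sigma-\tau)\le3/\tau$. So $Y-\Phi(\tau-\sigma)\to0$ in probability, uniformly in $\sigma$. ∎

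### Proof of Lemma 2

By Cauchy's estimates, the directional derivatives of $\log z_n$ of order $j\ge1$ are at most $j!\,C^jn$ near $\theta_0$. The Hessian therefore has eigenvalues of order $n$ on a fixed neighbourhood of $\theta_0$. By concavity, outside any fixed neighbourhood the log-likelihood is at least $cn$ below its maximum, while at $\theta_0$ it is $o(n)$ below. Hence $\hat\theta_1\to\theta_0$, and Laplace's method applies in both models. It gives
$$\log B_n=D^2/2-(k/2)\log n+O(1),$$
which proves the first claim.

By strong concavity, $\hat\theta_2$ has coordinates of size $O(D)$. On $|x|\le CD$, the log-likelihood agrees with its quadratic expansion at zero up to $O(D^3/\sqrt n)$, and the gradients agree up to $O(D^2/\sqrt n)$. It follows that both the gradient at zero and the coordinates of $\hat\theta_2$ equal $D\mu+O(D^2/\sqrt n)$. Together with (A2) and Laplace's method, this proves the statements about densities.

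For (2) we use Theorem 2.1 of Döring et al. (2021). It states that if a standardised variable $T$ has $j$-th cumulant at most $(j-2)!/\Delta^{j-2}$ in absolute value for all $j\ge3$, then
$$\mathbb P(T\ge t)=\Phi(-t)\,e^{O(t^3/\Delta)}\{1+O((1+t)/\Delta)\},\qquad0\le t\le c\Delta .$$
By the derivative bounds, this applies with $\Delta\asymp\sqrt n$ to every standardised linear function of $s_n$, uniformly near $\theta_0$. Apply it to $T$ and $-T$. Under the quantile coupling of $T$ with a standard normal $Z$, we obtain $|T-Z|=O(D^3/\sqrt n)$ on $\{|Z|\le MD\}$, for any fixed $M$.

Divide each summand of (1) by its mean. By Taylor expansion and the coupling, its logarithm is then
$$\sigma Z-\sigma^2/2+O(D^4/\sqrt n),\qquad\sigma=|x-x'|/\ell .$$
This holds for all summands outside an event of probability at most $2\ell S\Phi(-MD)$. In the window, Lemma 1(i) gives $A(\rho,r)\ge\min(1,\rho)A(1,r)\ge e^{-CD^2}$. If $\log S\le C_1D^2$, choosing $M$ large therefore proves (2).

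Each normalised summand has second moment at most $e^{CD^2}$. If $\log S>C_1D^2$ with $C_1$ large, both the true and the Gaussian products thus have mean one and variance $O(\delta^2)$. Then (2) follows from $|\min(1,\rho X)-\min(1,\rho)|\le\min(1,\rho)|X-1|$. ∎

### Proof of Theorem 3

We may pass to subsequences, and we rotate the coordinates so that $V$ and $\mu$ are fixed. A quantity is called *negligible* if it is $O(e^{-\eta D^2})$ for some $\eta>0$. In particular, $\delta$ is negligible.

**Step 1: reduction to an invariant density.** Assume that $2\log G/D^2\to\gamma$. By (A4), $\gamma>1$, so we can choose $R>\sqrt\gamma$ with $(R+1)^2/4<\gamma$. With probability tending to one, no proposal leaves the window. We may therefore reject all such proposals.

Let $\nu_m$ be the restriction of $g_m$ to $\mathcal X_m$, and let $\nu=\nu_1+\nu_2$. By Lemma 2, $\rho=1+O(\delta)$ within models, and $\rho\to B^{\pm1}$ uniformly between models. Thus $\alpha(x,x')$ and $\alpha(x',x)$ are both within constant factors of $A(1,|x-x'|)$.

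By Lemma 1(i), moves to the unit ball of $\mathcal X_1$ give a Doeblin constant of at least $\exp\{-((R+1)^2/8+o(1))D^2\}$. Its product with $G$ diverges. Hence $F_m/G-u_m\to0$ in probability, where $u_m$ is the mass of $\mathcal X_m$ under the unique invariant law.

Put $\bar\alpha(x)=\int\alpha(x,x')\nu(dx')$. The invariant law has a bounded density $u$ with respect to $\nu$, and
$$u=\mathcal Ru,\qquad\mathcal R(x,dx')=\frac{\alpha(x',x)\nu(dx')}{\bar\alpha(x)},\qquad u(x)\le\frac1{\bar\alpha(x)} .\tag{7}$$
The total mass of $\mathcal R(x,\cdot)$ is bounded by a constant.

**Step 2: $\sup u\le e^{o(D^2)}$.** Put $\iota(t)=J(0,t)=(t-\lambda/t)_+^2/(8\ell)$. This function is convex and continuously differentiable, with $0\le\iota'(t)\le(t-\sqrt\lambda)_+$.

For $x=D\xi$, write $\|\xi\|=\|x\|/D$. Let $T_m\xi$ and $\Psi_m(\xi)$ be the minimiser and the minimum of the strongly convex function
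$$\xi'\mapsto|\xi'-\mu_m|^2/2+\iota(|\xi-\xi'|),\qquad\xi'\in V_m .$$
Since $\iota'(t)\le t$, the first-order condition gives
$$|T_m\xi-\mu_m|\le|P_{V_m}\xi-\mu_m|/2 .$$
In particular, $DT_m\xi$ is interior to the window. By Lemma 1(iv), uniformly in $x$, the measure $A(1,|x-x'|)\nu_m(dx')$ has mass $\exp\{-(\Psi_m(\xi)+o(1))D^2\}$. For any $\varepsilon>0$, all but a negligible fraction of that mass lies within $\varepsilon D$ of $DT_m\xi$.

Let $\psi(s)=\min_{t\ge0}\{(s-t)^2/2+\iota(t)\}$. It vanishes on $[0,\sqrt\lambda]$ and increases strictly afterwards. We have
$$\Psi_m(\xi)\ge\psi(|\xi-\mu_m|),\quad\text{with equality if }\xi\in V_m.\tag{8}$$

The bound on $T_m\xi$ gives $\|T_m\xi\|\le\|\xi\|/2$ for moves within a model and for moves from $\mathcal M_2$ to $\mathcal M_1$. For moves from $\mathcal M_1$ to $\mathcal M_2$ there are two cases.

* If $\lambda\ge1$, then $\|T_2\xi\|=\iota'(|\xi-\mu|-\|T_2\xi\|)\le(\|\xi\|-\|T_2\xi\|)_+$, so the same contraction holds.
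* If $\lambda<1$, then $|\xi-\mu|=(1+|\xi|^2)^{1/2}>\max(|\xi|,\sqrt\lambda)$. By (8) and compactness, these moves have negligible mass under $\mathcal R$.

Thus $\mathcal R(x,\{\|x'\|>\|x\|/2+\varepsilon D\})$ is uniformly negligible. If $j$ is fixed with $2^{-j}R\le\varepsilon$, so is $\mathcal R^j(x,\{\|x'\|>3\varepsilon D\})$. On $\{\|x'\|\le3\varepsilon D\}$, (7) and $\iota(t)\le t^2/8$ give $u\le e^{2\varepsilon^2D^2}$. Consequently
$$\sup u\le C^je^{2\varepsilon^2D^2}+o(1)\sup u .$$
Since $\varepsilon$ is arbitrary, the claim follows.

**Step 3: the location of jumps.** Let $\Gamma$ be the probability measure proportional to $A(1,|x-x'|)\nu_1(dx)\nu_2(dx')$. Its exponent on the scale $D$ is
$$|\xi|^2/2+|\xi'-\mu|^2/2+\iota(|\xi-\xi'|).$$
This function is strongly convex. For $\lambda\le1$ its minimiser is $(0,t_*\mu)$, where $1-t_*=\iota'(t_*)$. Outside any fixed neighbourhood of that point, the rescaled measure $\Gamma$ has negligible mass.

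With $\kappa=\lambda/t_*^2$, the equation for $t_*$ reads $t_*=4\ell/(4\ell+1-\kappa^2)$, which is (3). We have $t_*\ge4/5$, and $t_*>\sqrt\lambda$ when $\lambda<1$.

In equilibrium the flows between the two models are equal, so
$$\int u(x)\frac{\alpha(x,x')}{A(1,|x-x'|)}\,d\Gamma=\int u(x')\frac{\alpha(x',x)}{A(1,|x-x'|)}\,d\Gamma.\tag{9}$$
By Step 2, sets of negligible $\Gamma$-mass contribute $o(1)$ to either side.

**Step 4: the case $\lambda<1$.** Choose $s$ with $1-t_*<s<\min(1/2,1-\sqrt\lambda)$, and let $\mathcal C_m=\{x\in\mathcal X_m:\|x\|\le sD\}$. Let $Q$ be the probability kernel on $\mathcal C_m$ proportional to $A(1,|x-x'|)\nu_m(dx')$.

For $x\in\mathcal C_m$, the measure $\mathcal R(x,\cdot)$ gives negligible mass to the other model, by (8) and $\psi(1-s)>\psi(s)$. It gives negligible mass to $\mathcal X_m\setminus\mathcal C_m$ by the contraction in Step 2. Within a model, $\alpha=(1+O(\delta))A(1,\cdot)$. Hence $\mathcal R(x,\cdot)-Q(x,\cdot)$ has negligible total variation, and Step 2 gives
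$$|u-Qu|\le e^{-\eta D^2}\quad\text{on }\mathcal C_m$$
for some $\eta>0$.

Choose $\varepsilon$ with $2\varepsilon^2<\eta$. After $j$ steps, $Q$ reaches $\{\|x\|\le3\varepsilon D\}$ with probability at least $1/2$. One more step, into $\{\|x\|\le1\}$, shows that $Q^{j+1}$ has Doeblin constant at least $e^{-2\varepsilon^2D^2}$. The oscillation of $u$ on $\mathcal C_m$ is therefore at most
$$2(j+1)e^{(2\varepsilon^2-\eta)D^2}=o(1).$$
The invariant mass outside $\mathcal C_1\cup\mathcal C_2$ is negligible, so $u=u_m+o(1)$ uniformly on $\mathcal C_m$.

By Step 3, $\Gamma$ has negligible mass outside $\mathcal C_1\times\mathcal C_2$. Also $\beta\to\infty$ and $r_0^2/|x-x'|^2\to\kappa$ in $\Gamma$-probability. Lemma 1(ii) turns (9) into
$$u_1B^{(1+\kappa)/2}=u_2B^{-(1+\kappa)/2}+o(1).\tag{10}$$
Since $u_1+u_2=1$, we obtain $u_2/u_1\to B^{1+\kappa}$.

**Step 5: the case $\lambda\ge1$.** Now let $\mathcal C_m=\{x\in\mathcal X_m:\|x\|\le D/4\}$. These sets again carry all but a negligible part of the invariant mass. By Lemma 1(iii), $\alpha\to1$ uniformly on $\mathcal C_m\times\mathcal C_m$. Thus (7) gives $u\le2$ on $\mathcal C_m$ and, uniformly there,
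$$u(x)\Big\{1+\int\alpha(x,x')\nu_{3-m}(dx')\Big\}=u_m+\int u(x')\alpha(x',x)\nu_{3-m}(dx')+o(1).\tag{11}$$
For $x'\in\mathcal X_2$, put $z=\mu^\top x'-D$.

Suppose first that $w>-\infty$. Since $u\le2$ on $\mathcal C_1\cup\mathcal C_2$, the invariant law of $\|x\|$ is tight. For bounded $\|x\|$ and $\|x'\|$, a jump has length $D+z+o(1)$. By Lemma 1(iii), equation (11) on $\mathcal M_2$ becomes
$$u(x')\{1+a_-(z)\}=u_2+u_1a_+(z)+o(1).$$
Divide by $1+a_-$ and integrate against $\nu_2$. This gives
$$u_2\,\mathbb E[a_-/(1+a_-)]=u_1\,\mathbb E[a_+/(1+a_-)]+o(1),$$
which proves (ii). It also proves (iii), where $a_\pm=\min(1,B^{\pm1})$.

It remains to treat $\lambda=1$ with $w_n=r_0-D\to-\infty$. Fix $M$. Before normalisation, the $\Gamma$-mass of $\{z\le w_n+M\}$ is at most $2\Phi(w_n+M)$. Compare this with the set where $w_n+M\le z\le w_n+M+1$ and all coordinates of $x$ and $x'$ orthogonal to $\mu$ are bounded by one. There $|x-x'|\le r_0+M+2$, so Lemma 1(i) gives this set mass at least $c_M\Phi'(w_n+M)$. The ratio of the first mass to the second tends to zero.

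Hence $z-w_n\to\infty$ in $\Gamma$-probability. Since $|x-x'|\ge D+z$ and $t_*=1$, we have $\beta\to\infty$ and $r_0/|x-x'|\to1$ in $\Gamma$-probability.

By Lemma 1(iii), both jump probabilities between $x$ and $x'$ are at most $C\Phi((w_n-z)/\ell)+o(1)$. Equation (11) therefore gives $u=u_1+o(1)$ on $\mathcal C_1$. It also gives $u=u_2+o(1)$ at points of $\mathcal C_2$ where $z-w_n\to\infty$. So (10) holds with $\kappa=1$. ∎

### Proof of Corollary 4

By passing to subsequences, it suffices to examine the limits in Theorem 3. Those in parts (i) and (iii) lie between $B$ and $B^2$, and they include both ends. The limit in part (ii) is a weighted mean of $a_+/a_-$. This ratio lies between $B$ and $B^2$, and it differs from $B$ unless $B=1$. This proves (i).

If the prior odds tend to $O\in(0,\infty)$, the proof of Theorem 3 applies to $F_2/F_1$ with $BO$ in place of $B$. Every subsequential limit of $\log(F_2/F_1)$ is then $q\log(BO)$ for some $q\in[1,2]$. The update multiplies $\log(BO)$ by $1-2q/3\in[-1/3,1/3]$. The subsequence argument makes this uniform for odds in compact subsets of $(0,\infty)$. Conditioning on the earlier runs proves (ii) by induction. ∎

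### Proof of Theorem 5

After a rotation and along a subsequence, $V$ and $\mu$ are fixed and $U$ converges. By (A1) its limit is complementary to $V$, and by (A5) the limit does not contain $\mu$.

Differentiation shows that $J$ is nondecreasing in $t$ and has slopes in $[-1,0]$ in $v$. Hence
$$K(a,b,h)=a^2/2+\bar J((a^2-b^2)/2,h)$$
is nondecreasing in each argument, and is at least $\max(a^2,b^2)/2$. In this notation, $E_1=\min K(a,b,h)$ and $E_2=\min K(b,a,h)$. Taking $\xi=0$ and $t=0$ gives $E_m\le1/2$. The minimisers therefore have $|\xi|\le1$, and $E_m$ is continuous in $U$. We may work with the limiting configuration.

**Step 1: $E_2<E_1$.** Let $(\xi,t)$ attain $E_1$. At any common point, the first cost in (4) exceeds the second by $v+J(v,t)-J(-v,t)$. Direct calculation gives
$$v+J(v,t)-J(-v,t)=-\frac{\lambda v}{t^2}\qquad\text{if }t>\sqrt\lambda\text{ and }2\ell|v|\le(t-\sqrt\lambda)^2.\tag{12}$$
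We also use that $h<1$ at $\xi=0$.

*Suppose that $v<0$.* The first cost equals
$$\frac{b^2}2+\frac{(h-t)^2}2+\frac{(t^2-\lambda+2\ell v)_+^2}{8\ell t^2}.$$
If the last term were zero, it would vanish to second order, and optimality would force $t=h$. But $b>0$ here, and $b$ vanishes at some point of $V$. Moving towards that point with $t=h$ would lower the cost to first order. So the last term is positive. The excess of the first cost over the second is either this term or the quantity in (12), and both are positive.

*Suppose that $v=0$.* Then $h=1$ and $t=t_*>\sqrt\lambda$. The two costs are equal and smooth at this point, and the first has zero gradient. The function $v$ is convex in $\xi$ and negative at zero, so its gradient here is nonzero. By (12), the second cost has nonzero gradient and can be lowered.

*Suppose that $v>0$.* Then $a>b$ and $h>1$, so $P_U\xi\ne0$. At $\tilde\xi=(b/a)\xi$ we have
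$$\tilde a=b,\qquad\tilde b\le b+(1-b/a)|P_{U^\perp}\xi|<a,\qquad\tilde h<h,$$
the last inequality by convexity. Hence $E_2\le K(a-\varepsilon,b,\tilde h)$ for all small $\varepsilon>0$. There are two possibilities.

* If $\bar J(v,h)>0$, then $t<h$, because $\partial_tJ>0$ wherever $v>0$ and $J>0$. It follows that $\bar J(v,\tilde h)<\bar J(v,h)$, and so $E_2\le K(a,b,\tilde h)<E_1$.
* If $\bar J(v,h)=0$, then $2\ell v\ge(h-\sqrt\lambda)^2>(\tilde h-\sqrt\lambda)_+^2$. For small $\varepsilon$, we get $K(a-\varepsilon,b,\tilde h)=(a-\varepsilon)^2/2<E_1$.

**Step 2: drift and confinement.** Reject proposals outside a window of large radius $RD$. By Lemma 2 and its proof, a move within a model has
$$\rho=(1+o(1))e^{-\Delta},\qquad\Delta=(\|x'\|^2-\|x\|^2)/2 .$$
A jump from $D\xi\in V$ has $\rho\asymp e^{vD^2}$. Up to a factor $1+o(1)$ in density, its increment is standard normal on $U$ with mean $DP_U(\mu-\xi)$.

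We use drift functions of the type in Roberts and Tweedie (1996), namely $W_q(x)=e^{q\|x\|^2/2}$ with $0<q<1$. For an attempted move within a model,
$$\mathbb E\,W_q(X_1)-W_q(x)\le-cW_q(x)+C_q,\tag{13}$$
for large $n$, where $c$ does not depend on $q$ and neither constant depends on $R$.

To see this, note that $\alpha\le\min(1,\rho)$ by Jensen's inequality. Outward moves therefore contribute at most $2W_q(x)\,\mathbb E[e^{-(1-q)\Delta};\Delta>0]$, and this expectation tends to zero as $\|x\|\to\infty$. Now consider steps of length between $1/2$ and $1$, directed within $45^\circ$ of the centre. They are proposed and accepted with probability bounded below, by Lemma 1(i). They multiply $W_q$ by a factor that tends to zero as $\|x\|\to\infty$. This proves (13).

Next consider a jump, with $\Delta_0=-vD^2$ from $\mathcal M_1$ and $\Delta_0=vD^2$ from $\mathcal M_2$. It is accepted with probability at most $\min(1,Ce^{-\Delta_0})$. It increases $\|x\|^2/2$ by at most $\Delta_0+\chi_k^2/2$, up to the density factor above. The expected relative increase of $W_q$ is therefore at most
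$$2\sup_{s\ge0}\,\min(1,Ce^{-s})\{e^{qs}(1-q)^{-k/2}-1\},$$
which tends to zero with $q$. For a small fixed $q$, (13) now gives $\sup_j\mathbb EW_q(X_j)\le C$.

By (A4) and Markov's inequality, with probability tending to one the run stays in $\{\|x\|\le R'D\}$, where $R'$ does not depend on $R$. The projection onto $V$ along $U$ is bounded, and the proposal increments have Gaussian tails. For large $R$, no proposal then leaves the window, with probability tending to one. It suffices to study the confined chain.

**Step 3: lengths of sojourns.** We bound exit times in the manner of Freidlin and Wentzell (1984). A *sojourn* is a maximal stay in one model. Let $p(x)$ be the probability of changing model from $x$.

By Lemmas 1(iv) and 2, $p(D\xi)\le\exp\{-(\bar J(v,h)+o(1))D^2\}$ in $\mathcal M_1$. A point $D\xi'$ of $\mathcal M_2$ with $\xi'-\xi\in U$ and $|\xi'-\xi|=t$ satisfies
$$p(D\xi')\le\exp\{-(J(-v,t)+o(1))D^2\},\qquad|\xi'-\mu|^2\ge b^2+(h-t)^2 .$$
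Consequently
$$\sup_{x\in\mathcal X_m}e^{-\|x\|^2/2}p(x)=e^{-(E_m+o(1))D^2}.\tag{14}$$
The exponent is attained at a minimiser of (4), with $\xi'=\xi+(t/h)P_U(\mu-\xi)$ when $m=2$, and $\xi'=\xi$ if $h=0$. By continuity it is also attained within bounded distance of the corresponding state.

From any point of $\mathcal X_m$, consider the path that goes straight to the centre and then straight to this state. Place points along it at unit spacing, and require successive within-model proposals to fall within $1/4$ of them and to be accepted. Each of the $O(D)$ steps has probability at least $c\min(1,\rho)$, and the ratios telescope on the outward part. By (14), the chain leaves $\mathcal M_m$ within $O(D)$ steps with probability at least $e^{-(E_m+o(1))D^2}$. Given the past, a sojourn in $\mathcal M_m$ thus has mean length at most $e^{(E_m+o(1))D^2}$.

The inward part of the path shows that a sojourn reaches $\{\|x\|\le1\}$ with probability at least $e^{-O(D)}$. From there, (13) gives
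$$\mathbb E[W_q(X_i);\text{ no jump by time }i]\le C_q'\quad\text{for all }i .$$
By (14), the probability of leaving within $j$ steps is at most
$$C_q'\,j\exp\{-(E_m-(1-q)R^2/2+o(1))D^2\}.$$
Take $q$ close to one. For any $\varepsilon>0$, a sojourn then lasts at least $e^{(E_m-\varepsilon)D^2}$ steps with conditional probability at least $e^{-O(D)}$.

**Step 4: conclusion.** Fix $g>0$. The first $\lceil e^{gD^2}\rceil$ sojourns in $\mathcal M_m$ have total length $e^{(g+E_m+o_P(1))D^2}$. The upper bound is Markov's inequality, and the lower bound follows by comparing the number of long sojourns with a binomial variable.

Along a subsequence, $2\log G/D^2\to\gamma>1$. Sojourns alternate between the models, and $E_2<E_1\le1/2<\gamma/2$. The run therefore contains $e^{(\gamma/2-E_1+o_P(1))D^2}$ sojourns in each model, and
$$F_2/F_1=e^{-(E_1-E_2+o_P(1))D^2}.$$
Since $D^2=k\log n+O(1)$, the theorem follows. ∎
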